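# The worth of pre-allocated resources in General Lotto games with asymmetric valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resources deployed early are visible to an opponent, while resources held until the engagement can be randomized. In a two-stage General Lotto game where one player pre-allocates and both players value the battlefields equally, real-time resources are known to be at least twice as effective as pre-allocated ones. We determine how far this conclusion extends when the players' positive, additive valuations differ. Let $K\ge1$ be the factor by which the ratio of their valuations varies across the battlefields. We prove that real-time resources are at least $2/K$ times as effective as pre-allocated resources. We also prove that buying pre-allocated resources at $K$ or more times the real-time price never raises the buyer's best equilibrium payoff. Both constants are sharp. Two further properties of the common-value game fail for every $K>1$. Extra real-time resources can multiply the pre-allocating player's equilibrium loss by a factor arbitrarily close to $K$, which is the worst possible. For each fixed rational $K>1$, optimizing the pre-allocation is weakly NP-hard.

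## I. Introduction

A planner who defends several assets must divide a budget between fixed installations, which an attacker can study, and mobile resources, whose placement can be kept secret. The right division depends on how many units of one type are needed to replace a unit of the other.

Chandan, Paarporn, Alizadeh and Marden [1] computed this exchange rate in a two-stage General Lotto game. Player $A$ publicly places $P$ pre-allocated resources on the battlefields. Players $A$ and $B$ then simultaneously deploy real-time budgets $R_A$ and $R_B$. With common valuations, it is optimal to pre-allocate in proportion to value. When each type of resource is used alone, at least two pre-allocated units are needed to replace one real-time unit. Pre-allocated resources are worth buying only if they are cheaper than real-time resources.

An attacker, however, need not rank targets as the defender does. A visible deployment can then steer the attack toward targets that matter less to the defender. Heterogeneous valuations and resource effectiveness are posed as a direction for future work in [1]. We allow both, and measure the players' disagreement by the *spread* $K$: the largest ratio of their valuations of a battlefield, divided by the smallest.

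**Our Contributions:** Our main result is that no equilibrium reached with the endowment $(P,R_A)$ is worth more to player $A$ than

$$\tfrac12\Big(KP+R_A+\sqrt{R_A(R_A+2KP)}\Big)$$

real-time resources (Theorem III.1). This holds for any number of battlefields and any effectiveness parameters. In particular, the effectiveness ratio is at least $2/K$ (Corollary III.1). Pre-allocated resources do not improve the best equilibrium payoff when their relative price is at least $K$ (Corollary IV.1). Examples with two battlefields show that neither constant can be improved (Theorem III.2). For $K>1$, we do not claim that the displayed bound is tight at every pair $(P,R_A)$.

We then show that any spread $K>1$ can change the structure of the problem. Additional real-time resources can hurt player $A$, and the worst-case factor by which they increase her loss is exactly $K$ (Theorem III.3). For each fixed rational $K>1$, optimizing the pre-allocation is weakly NP-hard (Theorem III.4). Thus the proportional rule has no exact, efficiently computable extension unless $\mathrm{P}=\mathrm{NP}$.

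**Related works:** The factor of two and the optimal investments are due to [1] and its extended version [2], both of which assume common valuations. The second stage is a General Lotto game with favoritism, introduced by Vu and Loiseau [3]. We use their solution of the all-pay auction with a head start. We also use the standard reduction of Lotto games to such auctions by Lagrange multipliers [3], [4]. Kovenock and Roberson [4] solved the one-shot game with asymmetric valuations and showed that its equilibrium payoffs need not be unique.

That commitment can help in a non-constant-sum game is a classical observation [5]. The closest result for Lotto games is by Paarporn et al. [6], who find beneficial pre-commitments in a two-battlefield family with asymmetric valuations. In their model, a battlefield that receives a commitment is removed from later play. Here it remains contested, and we seek sharp bounds over all instances. Liu et al. [7] study commitment under a lottery winning rule, and [8] surveys the area.

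## II. Problem formulation

Players $A$ and $B$ compete over a set $\mathcal B$ of $n$ battlefields. Battlefield $b$ is worth $v_b>0$ to $A$ and $w_b>0$ to $B$. The relative quality of $B$'s resources there is $q_b>0$. We write $V=\sum_b v_b$ and define the *spread*

$$K:=\frac{\max_b v_b/w_b}{\min_b v_b/w_b}.\tag{1}$$

The budgets satisfy $P,R_A\ge0$ and $R_B>0$. Play proceeds as follows.

– *Stage 1:* Player $A$ selects $\boldsymbol p\in\Delta_n(P):=\{\boldsymbol p\in\mathbb R^n_+:\sum_b p_b=P\}$. The choice is binding and public.

– *Stage 2:* Simultaneously, each player $i\in\{A,B\}$ selects a distribution $F_i$ over allocations $\boldsymbol x_i\in\mathbb R^n_+$ with $\mathbb E\sum_b x_{i,b}\le R_i$. Player $B$ wins battlefield $b$ with probability $z_b:=\Pr[q_bx_{B,b}\ge x_{A,b}+p_b]$. The payoffs are

$$u_A=\sum_b v_b(1-z_b),\qquad u_B=\sum_b w_bz_b.\tag{2}$$

We call $L:=V-u_A$ the *loss* of player $A$. The game of [1] is the case $v_b=w_b$ and $q_b=q$.

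As in [2], the players reach a Nash equilibrium of Stage 2 after observing $\boldsymbol p$. One always exists (Appendix A), but its payoffs may not be unique. We therefore use two notions.

- A payoff $\Pi$ is *attainable* with $(P,R_A)$ if some equilibrium following some $\boldsymbol p\in\Delta_n(P)$ has $u_A=\Pi$.
- Player $A$ *secures* $\Pi$ with $(P,R_A)$ if, for some $\boldsymbol p\in\Delta_n(P)$, every equilibrium following $\boldsymbol p$ has $u_A\ge\Pi$.

Let $\pi_A^*(P,R_A,R_B)$ be the supremum of the attainable payoffs.

Fix $R_B$. For each $\Pi\in(0,V)$, there is exactly one $R$ such that $\Pi$ is attainable with $(0,R)$; see Lemma A.3. We call this budget the *real-time equivalent* $R^{\rm eq}(\Pi)$.

## III. Main results

For $Q,R\ge0$, define

$$\Phi(Q,R):=\tfrac12\Big(Q+R+\sqrt{R(R+2Q)}\Big).\tag{3}$$

The first result limits what any pre-allocation can achieve.

**Theorem III.1.** *Consider any instance with spread $K$. If $\Pi\in(0,V)$ is attainable with $(P,R_A)$, then*

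$$R^{\rm eq}(\Pi)\le\Phi(KP,R_A).\tag{4}$$

*Moreover, $\pi^*_A(P,R_A,R_B)\le\pi_A^*(0,R,R_B)$ for every $R\ge\Phi(KP,R_A)$.*

In the common-value game, the level curves of [1, Thm. III.2] for $V/2\le\Pi<V$ can be rewritten as $R^{\rm eq}(\Pi)=\Phi(P,R_A)$. Thus (4) is an equality there, and a spread of $K$ changes the bound only by multiplying $P$ by $K$.

Since the game is not constant-sum, we cannot argue through security strategies. Instead, we compare two equilibria that have the same loss, one battlefield at a time. The proof is in Appendix B. Since $\Phi(KP,0)=KP/2$, we obtain the following lower bound on the effectiveness ratio.

**Corollary III.1.** *If $\Pi\in(0,V)$ is attainable both with $(P,0)$ and with $(0,R)$, then $P/R\ge2/K$.*

At the other extreme, $\Phi(KP,R_A)=R_A+KP-o(P)$ as $P\to0$ with $R_A>0$ fixed. The next result shows that the coefficients of $P$ at both extremes are sharp.

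**Theorem III.2.** *Let $K>1$ and $\delta>0$. Each statement below holds in some instance with two battlefields, spread $K$, $q_b=1$ and $P>0$, in which $R^{\rm eq}$ is strictly increasing.*

1. *With $(P,0)$, player $A$ secures a payoff $\Pi$ such that $R^{\rm eq}(\Pi)\ge(K-\delta)P/2$.*
2. *With $(P,R_A)$, player $A$ secures a payoff $\Pi$ such that $R^{\rm eq}(\Pi)\ge R_A+(K-\delta)P$.*

Strict monotonicity of $R^{\rm eq}$ means that $A$'s equilibrium payoff without pre-allocation is unique. The examples therefore do not depend on equilibrium selection. By Corollary III.1 and statement 1, pre-allocated resources used alone can be more effective than real-time resources exactly when $K>2$.

In the first example, $A$ leaves one battlefield slightly under-protected, and the whole attack lands there. Real-time resources can spoil this plan, because $A$ cannot promise to leave them unused.

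**Theorem III.3.**

1. *In any instance with spread $K$, fix $\boldsymbol p$ and $0\le R_A\le R_A'$. If $L$ and $L'$ are equilibrium losses under $R_A$ and $R_A'$, respectively, then $L'\le KL$.*
2. *For every $K>1$ and $\delta>0$, there are a two-battlefield instance with spread $K$ and numbers $P,R_A,L>0$ with the following property. Player $A$ secures $V-L$ with $(P,0)$, but every payoff attainable with $(P,R_A)$ is at most $V-(K-\delta)L$.*

In statement 2, player $A$ is free to re-optimize her pre-allocation after receiving the extra resources. Theorems III.2 and III.3 are proved in Appendix C. Our last result concerns the optimization itself.

**Theorem III.4.** *Fix a rational $K>1$. Consider instances with rational data in binary, $q_b=1$ and $v_b/w_b\in\{1,K\}$, together with a rational target $\Pi$. It is NP-hard to distinguish the case where $A$ secures $\Pi$ from the case where every attainable payoff is less than $\Pi$.*

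Appendix D gives a reduction from Partition [9], so the hardness is in the weak sense.

## IV. Optimal investment decisions

Following [1], suppose player $A$ has a monetary budget $X_A>0$. She may buy any endowment with $R_A+cP\le X_A$, where $c>0$ is the relative price of pre-allocated resources.

From (3) we have $2\Phi-Q=2\sqrt{\Phi R}$, where $\Phi=\Phi(Q,R)$. Hence, for every $\theta$,

$$R+\theta Q-\theta(2-\theta)\Phi=\big(\sqrt R-\theta\sqrt\Phi\big)^2.\tag{5}$$

**Corollary IV.1.**

1. *If $c\ge K$, then the investment $(0,X_A)$ maximizes $\pi_A^*$.*
2. *If $c<K$, then every $\Pi\in(0,V)$ attainable with a feasible investment satisfies*
$$\frac{R^{\rm eq}(\Pi)}{X_A}\le\frac{K^2}{c(2K-c)}<\frac K{2c}+\frac12.\tag{6}$$
3. *Let $K>1$ and $c<K$. In some instance with spread $K$, an investment with $P>0$ secures more than any investment with $P=0$ attains. Moreover, the supremum of the left side of (6) over instances with spread $K$ is at least $K/(2c)$.*

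*Proof.* Let $\theta=\min\{1,c/K\}$. By (5), every feasible investment satisfies

$$\theta(2-\theta)\Phi(KP,R_A)\le R_A+\theta KP\le X_A.$$

Statements 1 and 2 now follow from Theorem III.1.

For statement 3, apply Theorem III.2(2) with $\delta<K-c$, and set $X_A=R_A+cP$. Then $X_A<R^{\rm eq}(\Pi)$. Since $R^{\rm eq}$ is strictly increasing, every investment with $P=0$ yields less than $\Pi$. The last claim follows from Theorem III.2(1) with $X_A=cP$. ∎

Thus, for any $K>1$, there are instances in which it pays to buy visible resources at a higher price than hidden ones.

## V. Conclusion

With unilateral pre-allocation and valuation spread $K$, the effectiveness bound $2$ of [1] becomes $2/K$, and the price ceiling $1$ becomes $K$. Both are sharp, and heterogeneous resource quality does not weaken them. Monotonicity in the real-time budget and exact tractability are lost under arbitrarily small asymmetry. It remains open to find the exact worst case of $R^{\rm eq}$ at each fixed ratio $P/R_A$, and to determine how well the optimal pre-allocation can be approximated in polynomial time.

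## Appendix

### A. Equilibria of the second-stage subgame

Throughout, $\omega_b:=q_bw_b$ and $(\cdot)_+:=\max\{\cdot,0\}$. We use the following result.

**Lemma A.1** ([3, Thm. 3.1]). *Let $a,\beta,q>0$ and $p\ge0$. Consider the all-pay auction in which $A$ values the item at $a$, $B$ values it at $\beta/q$, and $A$ wins if and only if $x_A+p>qx_B$. Put $h=\min\{a,(\beta-p)_+\}$. The auction has a unique equilibrium, in which:*

- *$x_A$ is uniform on $[0,h]$ with probability $h/\beta$, and is $0$ otherwise;*
- *$qx_B$ is uniform on $[p,p+h]$ with probability $h/a$, and is $0$ otherwise.*

For $\kappa_A,\kappa_B>0$, put

$$a_b=\kappa_Av_b,\qquad\beta_b=\kappa_B\omega_b,\qquad h_b=\min\{a_b,(\beta_b-p_b)_+\}.$$

If the players use the strategies of Lemma A.1 on each battlefield, the budget equations are

$$R_A=\sum_b\frac{h_b^2}{2\beta_b},\qquad R_B=\sum_b\frac{h_bp_b+h_b^2/2}{q_ba_b},\tag{7}$$

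and player $B$ wins battlefield $b$ with probability

$$z_b=\frac{h_b}{a_b}\Big(1-\frac{h_b}{2\beta_b}\Big).\tag{8}$$

**Lemma A.2.** *Let $R_A>0$. The system (7) has a solution, and each solution yields a Stage 2 equilibrium satisfying (8). Conversely, every equilibrium satisfies (8) for some solution of (7).*

*Proof.* Given a solution, the strategy of player $i$ from Lemma A.1 maximizes $\kappa_iu_i$ minus her expected expenditure. It also spends exactly $R_i$, so it is a best response.

Conversely, fix an equilibrium. Against the opponent's strategy, player $i$'s best payoff is a concave, nondecreasing function of her budget. It therefore has a nonnegative supergradient at $R_i>0$. If this supergradient were zero, she would already win every battlefield almost surely. That is impossible, because the opponent can earn a positive payoff by making a large bid with small probability.

Write the supergradient as $1/\kappa_i$. Then $F_i$ spends exactly $R_i$ and maximizes $\kappa_iu_i$ minus expected expenditure. This objective is a sum over battlefields, so the marginals on each battlefield form an equilibrium of the auction in Lemma A.1. This gives (7) and (8).

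For existence, fix $\tau=\kappa_A/\kappa_B$. The first equation of (7) becomes

$$R_A=\frac{\kappa_B}2\sum_b\omega_b\min\Big\{\frac{\tau v_b}{\omega_b},\Big(1-\frac{p_b}{\kappa_B\omega_b}\Big)_+\Big\}^2.$$

The right side is continuous and nondecreasing in both variables. As a function of $\kappa_B$, it runs from $0$ to $\infty$ and is strictly increasing where positive. So there is a unique root $\kappa_B(\tau)$, which is continuous and nonincreasing in $\tau$.

As $\tau\to\infty$, the second sum in (7) is at most $\sum_b\beta_b^2/(2q_ba_b)=O(\kappa_B/\tau)$, which tends to $0$. As $\tau\to0$, the bound $R_A\le\sum_ba_b^2/(2\beta_b)=O(\tau\kappa_A)$ forces $\kappa_A\to\infty$. Then eventually $h_b=a_b$ for all $b$, and the second sum tends to $\infty$. The intermediate value theorem gives a solution. ∎

If $R_A=0$, player $B$ can win $b$ with probability $z_b$ at expected cost $z_bp_b/q_b$, and at no lower cost. The equilibrium outcomes are then the solutions of

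$$\max\Big\{\sum_bw_bz_b:\ \boldsymbol z\in[0,1]^n,\ \sum_bz_bp_b/q_b\le R_B\Big\}.\tag{9}$$

Next consider $P=0$, which for $q_b=1$ is the setting of [4]. For $\tau>0$, put $t_b=\tau v_b/\omega_b$ and $m_b=\min\{t_b,1\}$, and define

$$\ell(\tau):=\frac1\tau\sum_b\omega_b\Big(m_b-\frac{m_b^2}2\Big),\qquad\rho(\tau):=\frac{\sum_b\omega_bm_b^2}{\sum_b\omega_bm_b^2/(q_bt_b)}.\tag{10}$$

**Lemma A.3.** *For $R>0$, the losses attainable with $(0,R)$ are the values $\ell(\tau)$ with $\rho(\tau)=R/R_B$. The function $\ell$ is a decreasing bijection from $(0,\infty)$ to $(0,V)$. The function $\rho$ is continuous and tends to $\infty$ with $\tau$. In particular,*

$$R^{\rm eq}(V-\ell(\tau))=R_B\,\rho(\tau).$$

*Proof.* With $\boldsymbol p=0$ and $\tau=\kappa_A/\kappa_B$, we have $h_b=\beta_bm_b$. Both sums in (7) are then proportional to $\kappa_B$, and their ratio is $\rho(\tau)$. By (8), the loss is $\ell(\tau)$. Each $z_b$ equals $1-t_b/2$ for $t_b\le1$ and $1/(2t_b)$ otherwise, so it decreases strictly and continuously from $1$ to $0$. Finally, $\rho(\tau)$ is a weighted harmonic mean of the numbers $q_bt_b=\tau v_b/w_b$. ∎

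We record two further consequences of Lemma A.2. First, (8) is increasing in $h_b\in[0,\beta_b]$, and $h_b\le\min\{a_b,\beta_b\}$. Hence, for any $\boldsymbol p$, every solution of (7) has loss

$$L\le\ell(\kappa_A/\kappa_B).\tag{11}$$

Second, the system simplifies when the loss is small.

**Lemma A.4.** *Let $q_b=1$ for all $b$, and let $R_A>0$. Consider a solution of (7) with $L<\frac12\min_bv_b$. Put $\kappa=\kappa_B$, $f_b=(1-p_b/(\kappa w_b))_+$ and $U_b=w_bf_b(2-f_b)$. Then*

$$2R_A=\kappa\sum_bw_bf_b^2,\qquad P\ge\kappa\sum_bw_b(1-f_b),\qquad L=\frac{R_B}\kappa\cdot\frac{\sum_bU_b}{\sum_b(w_b/v_b)U_b}.\tag{12}$$

*Proof.* If $h_b=a_b$, then $z_b\ge1/2$, contrary to the bound on $L$. So $h_b=\kappa w_bf_b$ for all $b$, which gives the first relation. The second follows from the definition of $f_b$. Substituting into (7) and (8) gives $v_bz_b=\kappa U_b/(2\kappa_A)$ and $R_B=\kappa\sum_bw_bz_b$, which give the third. ∎

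### B. Proof of Theorem III.1

The proof has three parts. Part 1 establishes four inequalities for a single battlefield. Part 2 sums them to prove (4) for $R_A>0$. Part 3 treats $R_A=0$ and the statement about $\pi_A^*$.

– **Part 1:** In the lemma below, $s$ will be a normalized pre-allocation, and $x$ and $y$ will measure the two players' expenditures. The quantity $d$ will be the difference between $A$'s losses in the two equilibria being compared.

**Lemma B.1.** *Let $\lambda\ge1$, $\theta\in(0,1]$ and $\gamma=\theta(2-\theta)$. There are $\xi>0$ and $\nu\in\mathbb R$, depending only on $\lambda$ and $\theta$, with the following property. For any $t>0$ and $s\in[0,\lambda]$, put $\eta=\min\{t,\lambda-s\}$, $m=\min\{t,1\}$, and*

$$x=\frac{\eta^2}{2\lambda},\qquad y=\eta s+\frac{\eta^2}2,\qquad d=(\eta-x)-\Big(m-\frac{m^2}2\Big).$$

*Then*

- *(a) $s+2\lambda d\ge0$;*
- *(b) $\gamma y\le x+\theta s+\gamma\lambda d$;*
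- *(c) $\gamma y\le\theta(s+2\lambda d)+\xi m^2/2$;*
- *(d) $\max\{\gamma y,\ \xi m^2/2\}\le x+2\theta s+\nu d$.*

*Proof.* Let $\sigma=\theta\lambda$, and set

$$(\xi,\nu)=\begin{cases}(1,\ 2\sigma)&\text{if }\sigma\ge\frac12,\\[2pt]\big(2\sigma+\frac{1-2\sigma}{4\lambda},\ 2\sigma-\frac{1-2\sigma}{2\lambda}\big)&\text{if }\sigma<\frac12.\end{cases}$$

Note that $\xi\ge\min\{1,2\sigma\}\ge\gamma$.

For $s\in[0,\lambda-t]$ we have $\eta=t$, and (a)–(c) are affine in $s$. It is therefore enough to prove (a)–(c) in the following two cases.

**Case 1 ($s=\lambda-\eta$ with $0\le\eta\le\min\{t,\lambda\}$):** Here

$$y=\lambda\eta-\frac{\eta^2}2,\qquad\lambda d=y-\frac\lambda2+\frac\lambda2(1-m)^2.$$

Thus $s+2\lambda d\ge\eta(2\lambda-1-\eta)\ge0$, which is (a). Inequality (b) follows from

$$\gamma(y-\lambda d)\le\frac{\gamma\lambda}2=x+\theta s-\frac{(\eta-\sigma)^2}{2\lambda}.$$

For (c), we must show that $J\le\xi m^2/2$, where

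$$J:=\gamma y-\theta(s+2\lambda d)=\theta(1-\sigma)\eta+\frac{\theta^2\eta^2}2-\sigma(1-m)^2.$$

The last expression is convex in $\eta$ and nonpositive at $\eta=0$. We have $\eta\le\lambda$ if $m=1$, and $\eta\le m$ if $m<1$. So two endpoints remain.

At $m=1$ and $\eta=\lambda$, we have $2J=\sigma(2-\sigma)\le\min\{1,2\sigma\}\le\xi$.

At $\eta=m$, put $u=1/m-1\ge0$. Then

$$\frac{2J}{m^2}=\theta^2+2\theta(1-\sigma)(1+u)-2\sigma u^2.$$

If $\sigma\ge1$, this is at most $\theta^2\le1=\xi$. If $\sigma<1$, we use $\theta\le\sigma$ and $(1-\sigma)u-u^2\le(1-\sigma)^2/4$ to obtain

$$\frac{2J}{m^2}\le\frac H\lambda,\qquad H:=\sigma(2-\sigma)+\frac{\sigma(1-\sigma)^2}2.$$

Now $H=1-(1-\sigma)^2(1-\sigma/2)\le1$, which settles $\sigma\ge1/2$. For $\sigma<1/2$,

$$H=2\sigma+\frac\sigma2(1-4\sigma+\sigma^2)\le2\sigma+\frac\sigma2(1-2\sigma)\le2\sigma+\frac{1-2\sigma}4,$$

so again $H/\lambda\le\xi$.

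**Case 2 ($s=0$ and $\eta=t\le\lambda$):** Since $t-t^2/(2\lambda)\ge m-m^2/(2\lambda)\ge m-m^2/2$, we have $d\ge0$. This gives (a).

For (b), it suffices to show that $x-y+\lambda d\ge0$, because $\gamma\le1$. For $t\le1$, this quantity equals $t^2(\lambda-1)^2/(2\lambda)$. On $[1,\lambda]$ it is concave in $t$, nonnegative at $t=1$, and zero at $t=\lambda$.

For (c) with $t\le1$, we have $\gamma y=\gamma m^2/2\le\xi m^2/2$ and $d\ge0$. On $[1,\lambda]$, we have $m=1$, and $\gamma y-2\sigma d$ is convex in $t$. The endpoint $t=1$ was just treated, and the endpoint $t=\lambda$ belongs to Case 1.

It remains to prove (d), for arbitrary $t$ and $s$. Either $\eta=t\ge m$ or $\eta+s=\lambda$, so $\eta+s/\lambda\ge m$. Therefore

$$D:=x+\frac s\lambda+d=\eta+\frac s\lambda-m+\frac{m^2}2\ge\frac{m^2}2.$$

By (a) and $s\ge0$, we also have $s+k\lambda d\ge0$ for all $k\in[0,2]$. Let $T$ denote the right side of (d).

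If $\sigma\ge1/2$, then $T=x+2\sigma(s/\lambda+d)\ge D\ge\xi m^2/2$. Also, $T$ exceeds the right side of (b) by $\theta(s+\theta\lambda d)\ge0$, so $T\ge\gamma y$.

If $\sigma<1/2$, then

$$T=2\sigma D+\frac{1-2\sigma}{2\lambda}(\eta^2-d).$$

Since $(\eta-m)(1-m)\le0$, we have $d\le\eta m-m^2/2$, and hence $\eta^2-d\ge m^2/4$. This gives $T\ge\xi m^2/2$. Finally, (b) with $\theta=1$ gives $y\le x+s+\lambda d\le\lambda D$. Therefore $T\ge2\sigma D\ge2\theta y\ge\gamma y$. ∎

– **Part 2:** Let $\Pi\in(0,V)$ be attainable with $(P,R_A)$. Choose $\tau$ with $\ell(\tau)=V-\Pi$, and let $t_b,m_b$ be as in (10). Define

$$g_b:=\frac{\rho(\tau)}{q_bt_b}=\frac{\rho(\tau)}\tau\cdot\frac{w_b}{v_b}.$$

By (10) and (1),

$$\sum_b\omega_bg_bm_b^2=\sum_b\omega_bm_b^2,\qquad g_{\min}\le1,\qquad g_{\max}=Kg_{\min}.\tag{13}$$

Suppose $R_A>0$. Let $\boldsymbol p$ and a solution $(\kappa_A,\kappa_B)$ of (7) yield the payoff $\Pi$. By (11) and the monotonicity of $\ell$, we have $\lambda:=\tau\kappa_B/\kappa_A\ge1$.

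Put $\mu_b=\kappa_A\omega_b/\tau$, so that $a_b=\mu_bt_b$ and $\beta_b=\mu_b\lambda$. Apply Lemma B.1 to battlefield $b$ with $t=t_b$ and $s=s_b:=\min\{p_b,\beta_b\}/\mu_b$. Then $\eta_b=h_b/\mu_b$. Writing $\langle f\rangle:=\sum_b\mu_bf_b$, we obtain

$$\langle x\rangle=R_A,\qquad\langle gy\rangle=R_B\,\rho(\tau)=R^{\rm eq}(\Pi),\qquad\langle s\rangle\le P,\qquad\langle d\rangle=0.\tag{14}$$

The first two relations restate (7), since $h_b=0$ whenever $p_b>\beta_b$. The last holds because $\langle\eta-x\rangle=\kappa_A(V-\Pi)$ by (8), while $\langle m-m^2/2\rangle=\kappa_A\ell(\tau)$ by (10).

Fix $\theta\in(0,1]$, and put $G=R_A+\theta P$ and $\psi_b=\xi m_b^2/2$. Lemma B.1 and (14) give

$$\langle\gamma y\rangle\le G,\qquad\langle(\gamma y-\psi)_+\rangle\le\theta P,\qquad\langle\max\{\gamma y,\psi\}\rangle\le G+\theta P.\tag{15}$$

The first inequality uses (b), the second uses (a) and (c), and the third uses (d).

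Let $\psi^*$ be the scalar multiple of $\psi$ with $\langle\psi^*\rangle=G$. Put

$$E_+=\langle(\gamma y-\psi^*)_+\rangle,\qquad E_-=\langle(\psi^*-\gamma y)_+\rangle.$$

The first inequality in (15) gives $E_-\ge E_+$. We claim that $E_+\le\theta P$. If $\psi^*\ge\psi$, this follows from the second inequality. Otherwise $\psi^*\le\psi$, and the third gives $E_+=\langle\max\{\gamma y,\psi^*\}\rangle-G\le\theta P$.

By (13), $\langle g\psi^*\rangle=\langle\psi^*\rangle=G$. Consequently,

$$\begin{aligned}\gamma R^{\rm eq}(\Pi)&=G+\langle g(\gamma y-\psi^*)\rangle\\&\le G+g_{\max}E_+-g_{\min}E_-\\&\le G+(K-1)g_{\min}E_+\\&\le R_A+\theta KP.\end{aligned}$$

Take $\theta=\sqrt{R_A/\Phi(KP,R_A)}\in(0,1]$. By (5), the last line equals $\gamma\,\Phi(KP,R_A)$. This proves (4).

– **Part 3:** Suppose $R_A=0$, and keep $\tau,t_b,m_b,g_b$ as in Part 2. Let $\boldsymbol z$ solve (9) and yield the payoff $\Pi$. Since $\Pi>0$, some $z_b<1$. Hence the budget constraint in (9) has a positive multiplier $1/\kappa$ and is tight. Moreover, $z_b=1$ if $p_b<\kappa\omega_b$, and $z_b=0$ if $p_b>\kappa\omega_b$.

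Put $s_b=\min\{1,p_b/(\kappa\omega_b)\}$. Then $z_bp_b=\kappa\omega_bz_bs_b$ and $z_bs_b=z_b-(1-s_b)$. Equality of the two losses reads $\sum_b\omega_bt_bz_b=\sum_b\omega_b(m_b-m_b^2/2)$. Using $g_b\le K$, we obtain

$$R^{\rm eq}(\Pi)=\kappa\sum_b\omega_bg_bt_bz_bs_b\le K\kappa\sum_b\omega_b\Big[m_b-\frac{m_b^2}2-t_b(1-s_b)\Big].$$

Now $m_b-m_b^2/2\le\min\{1/2,t_b\}\le s_b/2+t_b(1-s_b)$. So the right side is at most $K\kappa\sum_b\omega_bs_b/2\le KP/2$. This proves (4) for $R_A=0$.

Finally, let $R_A\ge0$ and $R\ge\Phi(KP,R_A)$, and let $\Pi=V-\ell(\tau)$ be attainable with $(P,R_A)$. By (4), $R\ge R_B\rho(\tau)$. Lemma A.3 then gives $\tau'\ge\tau$ with $R_B\rho(\tau')=R$. So the payoff $V-\ell(\tau')\ge\Pi$ is attainable with $(0,R)$. The payoff $0$ needs no argument, and $V$ is never attainable because $B$ can always earn a positive payoff. ∎

### C. Proofs of Theorems III.2 and III.3

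Fix $K>1$. For small $\varepsilon>0$, all the examples use $q_b=1$ and

$$\boldsymbol w=(\varepsilon,\,1-\varepsilon),\qquad\boldsymbol v=(\varepsilon,\,K(1-\varepsilon)).$$

On each of $(0,1/K]$ and $[1,\infty)$, the function $\rho$ is a positive multiple of $\tau$. On $[1/K,1]$,

$$\rho(\tau)=\frac{\varepsilon\tau^2+1-\varepsilon}{\varepsilon\tau+(1-\varepsilon)/(K\tau)}.\tag{16}$$

For $\varepsilon\le1/(K+1)$, the numerator of (16) increases and its denominator decreases on this interval. So $\rho$ is strictly increasing, and hence so is $R^{\rm eq}$.

*Proof of Theorem III.2(1).* Let $P=1$, $R_A=0$, $R_B=\varepsilon^2$ and $p_1=\varepsilon(1-\varepsilon)$. Then $p_1/w_1<1<p_2/w_2$, so the unique solution of (9) is $\boldsymbol z=(\varepsilon/(1-\varepsilon),0)$. Player $A$ secures $\Pi=V-L$, where

$$L=\frac{\varepsilon^2}{1-\varepsilon}.\tag{17}$$

For $\tau\ge1$, we have $\ell(\tau)=1/(2\tau)$ and $\rho(\tau)=\tau/(\varepsilon+(1-\varepsilon)/K)$. Taking $\tau=1/(2L)$ gives

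$$R^{\rm eq}(\Pi)=\frac{1-\varepsilon}{2(\varepsilon+(1-\varepsilon)/K)},$$

which tends to $K/2$ as $\varepsilon\to0$. ∎

*Proof of Theorem III.2(2).* Let $\tau=1-\varepsilon\ge1/K$, $P=\varepsilon^2$ and $\boldsymbol p=(P,0)$. Set

$$R_A=\frac{\varepsilon\tau^2+1-\varepsilon}2,\qquad R_B=\frac{R_A}{\rho(\tau)}+P.$$

Suppose a solution of (7) had $\tau':=\kappa_A/\kappa_B<\tau$. The first equation gives $R_A\le\kappa_B(\varepsilon\tau'^2+1-\varepsilon)/2$, so $\kappa_B\ge1$. Then $\beta_1-p_1\ge\kappa_B\varepsilon(1-\varepsilon)>a_1$, so $h_1=a_1$.

Thus both $h_b$ take the values they would have with $\boldsymbol p=0$, and the pre-allocation adds exactly $P$ to the second sum in (7). It follows that $\rho(\tau')=R_A/(R_B-P)=\rho(\tau)$, which contradicts strict monotonicity.

Every solution therefore has $\kappa_A/\kappa_B\ge\tau$. By (11), player $A$ secures $\Pi=V-\ell(\tau)$. Its real-time equivalent is $R_B\rho(\tau)=R_A+\rho(\tau)P$. By (16), $\rho(\tau)\to K$ as $\varepsilon\to0$. ∎

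*Proof of Theorem III.3.* For statement 1, let $r_-$ and $r_+$ be the smallest and largest values of $v_b/w_b$. Under any strategies, $A$'s loss lies between $r_-u_B$ and $r_+u_B$. Let $(F_A,F_B)$ and $(F_A',F_B')$ be the two equilibria. Since $F_A$ remains feasible under $R_A'$,

$$L'\le V-u_A(F_A,F_B')\le r_+u_B(F_A,F_B')\le r_+u_B(F_A,F_B)\le KL.$$

For statement 2, let $P=1$ and $R_B=\varepsilon^2$. Without real-time resources, $A$ secures $V-L$ with $L$ as in (17).

Now let $R_A=\sqrt\varepsilon$, and consider any pre-allocation and any equilibrium, with loss $L'$. We show that $L'\ge(K-o(1))\varepsilon^2$, uniformly as $\varepsilon\to0$. We may assume $L'\le K\varepsilon^2$, so Lemma A.4 applies for small $\varepsilon$.

By Cauchy–Schwarz, $\sum_bw_bf_b\le\sqrt{2R_A/\kappa}$. Hence (12) gives $\kappa-\sqrt{2\kappa R_A}\le1$, so $\kappa\le1+o(1)$. Moreover, $U_1\le\varepsilon$ and $U_1+U_2\ge\sum_bw_bf_b^2=2\sqrt\varepsilon/\kappa$. Therefore

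$$L'=\frac{\varepsilon^2}\kappa\cdot\frac{U_1+U_2}{U_1+U_2/K}\ge\frac{\varepsilon^2}{\kappa\,(\kappa\sqrt\varepsilon/2+1/K)}\ge(K-o(1))\,\varepsilon^2.$$

Comparison with (17) completes the proof. ∎

### D. Proof of Theorem III.4

An instance of Partition consists of positive integers $N_1,\dots,N_k$ with even sum $2C$. It asks whether some subset sums to $C$. Choose an integer $W\ge5$, depending only on $K$, such that

$$(K+1)\big(2+\sqrt{2W}\big)<(K-1)W.\tag{18}$$

Create battlefields $0,1,\dots,k+1$ with

$$w_0=1,\qquad w_i=N_i/C\quad(1\le i\le k),\qquad w_{k+1}=W-3.$$

These values sum to $W$. Let $v_0=1$ and $v_b=Kw_b$ for $b\ge1$. Set

$$P=W-2,\qquad R_A=1,\qquad L^*=\frac1{3KC},\qquad R_B=\frac{K+1}{2K}L^*,\qquad\Pi=V-L^*.$$

The construction has polynomial size. Since $KL^*<1/(2C)\le\frac12\min_bv_b$, Lemma A.4 applies to every equilibrium with loss at most $KL^*$.

– **Part 1:** Suppose $I\subseteq\{1,\dots,k\}$ solves the Partition instance. Put $p_b=0$ for $b\in\{0\}\cup I$, and $p_b=w_b$ otherwise. Then $\boldsymbol p\in\Delta_n(P)$, and $(\kappa_A,\kappa_B)=(1/L^*,1)$ solves (7) with loss $L^*$.

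By Theorem III.3(1) with $R_A'=R_A$, every equilibrium following $\boldsymbol p$ has loss at most $KL^*$, and so satisfies (12). The right side of the first relation in (12) is strictly increasing in $\kappa$, which forces $\kappa=1$. The third relation then gives $L=L^*$. Thus $A$ secures $\Pi$.

– **Part 2:** Suppose some pre-allocation admits an equilibrium with $L\le L^*$. In the notation of Lemma A.4, put

$$S=\sum_bw_bf_b^2=\frac2\kappa,\qquad Z=\sum_bw_bf_b(1-f_b)\ge0,\qquad U=\sum_bU_b=S+2Z.$$

The second relation in (12) reads $(W-2)S/2\ge W-S-Z$, that is,

$$\frac S2\ge1-\frac ZW.\tag{19}$$

Since $U_0\le1$, the third relation gives

$$\frac L{L^*}=\frac S2\cdot\frac{(K+1)U}{2(U+(K-1)U_0)}\ge\frac S2\cdot\frac{(K+1)U}{2(U+K-1)},\tag{20}$$

with equality only if $f_0=1$. The last fraction is strictly increasing in $U$ and equals $1$ at $U=2$.

**Case 1 ($S<2$):** By (19), $Z>0$ and $U\ge2+Z$. By Cauchy–Schwarz, $Z\le\sum_bw_bf_b\le\sqrt{WS}<\sqrt{2W}$. Hence (18) gives

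$$(K+1)(2+Z)-2(K+1+Z)=(K-1)Z>\frac ZW(K+1)(2+Z).$$

Together with (19) and (20), this yields

$$\frac L{L^*}\ge\Big(1-\frac ZW\Big)\frac{(K+1)(2+Z)}{2(K+1+Z)}>1,$$

a contradiction.

**Case 2 ($S\ge2$):** Here $U\ge2$, so both factors on the right side of (20) are at least $1$. Thus $L\le L^*$ forces $S=2$, $Z=0$ and $f_0=1$. Since $Z=0$, every $f_b$ is $0$ or $1$, and $\sum_{b\ge1}w_bf_b=1$. Since $w_{k+1}\ge2$, we have $f_{k+1}=0$. The set $\{1\le i\le k:f_i=1\}$ therefore solves the Partition instance.

Hence, if the Partition instance has no solution, every attainable payoff is less than $\Pi$. ∎
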